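# Spatial Pricing of Ride-sourcing Services with Matching Time: A Convex Reformulation and Its Sharp Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spatial prices that balance ride-sourcing supply and demand in a congested network. Afifah and Guo (2020) showed that these prices exist, are unique and can be obtained from a convex program if matching takes no time. We extend their theorem to endogenous matching time, allowing asymmetric waiting times and increasing returns to scale. Each location has a critical mass of trips that does not depend on the network. At most one price vector balances the market with every location at or above its critical mass, and one convex program finds it or certifies that there is none. The critical masses vanish without increasing returns, and also under moderate increasing returns in a finite-horizon queueing model. The original theorem then holds in full. The threshold cannot be lowered. With flows as small as $1-\varepsilon$ times the critical mass, there can be exponentially many balancing price vectors, and deciding whether one exists is strongly NP-hard.

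## 1. Introduction

A transportation network company (TNC) uses locational prices to bring drivers to riders. The relocating drivers change traffic congestion, which changes where drivers want to go. Both sides of the market also wait to be matched, and their waiting times depend on how many drivers and riders are present. Pricing is therefore a bi-level problem with a network equilibrium in its lower level.

Afifah and Guo (2020, Lemma 2 and Theorem 1) reduced this problem to a convex program when matching time is ignored. Matching time creates two difficulties. The waiting times have an asymmetric Jacobian, so the usual traffic assignment potential is unavailable. In addition, increasing returns make a busy location more attractive, which works against convexity and uniqueness. For this case they gave an approximation scheme with non-convex subproblems, but no theorem on the existence or uniqueness of non-trivial balancing prices.

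This paper makes three contributions. First, we obtain an exact convex reformulation with matching time, valid at or above explicit critical masses (Theorem 1), together with existence results. It contains the theorem of Afifah and Guo as a special case. Under their calibration the critical mass is below 1.05, while the locational flows in their three-node example are 16.9 and 33.1. Second, we show that the response of drivers and riders to given prices is unique above a similar threshold (Theorem 2). Third, we prove that uniqueness fails and the problem becomes NP-hard immediately below the critical mass (Theorem 3).

Section 2 discusses earlier work. Section 3 gives the model and Section 4 the results. Section 5 evaluates the thresholds, and Section 6 concludes. All proofs are in the appendices.

## 2. Literature Review

Network models of taxi service go back to Yang and Wong (1998). Yang et al. (2010) made the waiting times of both sides endogenous through a meeting function. Ban et al. (2019) and Xu et al. (2021) study ride-sourcing equilibria with congestion. More recently, Gao et al. (2026) prove existence in a Markovian model by a fixed-point argument, and uniqueness of link masses on directed cycles.

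Another group of studies treats spatial prices as decisions. Bimpikis et al. (2019) obtain a tractable program without road congestion, and Li et al. (2020) model platform pricing with waiting times and a congestion charge. The closest work is Afifah and Guo (2020), whose model we use. Rafi and Guo (2026) extend the convex reformulation to multimodal travel and driver exit, but their utilities contain no endogenous ride-sourcing waiting time. We know of no earlier exact convex reformulation or hardness result for the balancing problem with matching time.

Several of our tools are classical. The program builds on Beckmann et al. (1956) and on the combined distribution and assignment (CDA) model of Evans (1976). Oppenheim (1993) added flow-dependent destination costs to CDA, and Sandholm (2001) gives the general link between equilibria and stationary points of a potential. Splitting entropy into conditional and marginal parts is familiar from nested logit models. Logit dispersion is also known to offset weak agglomeration. In the retail model of Harris and Wilson (1978), equilibrium is unique when the scale exponent is below one (Rijk and Vorst, 1983), and Osawa et al. (2020) explain this through a potential. Critical mass is a standard notion in markets with network effects (Rohlfs, 1974). Our contribution is to reduce the asymmetric two-sided pricing problem to this setting and to locate the threshold at which it becomes hard.

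## 3. Methodologies

### 3.1. Problem Settings and Key Assumptions

One TNC sets a price $\rho_s\in\mathbb R$ at each rider location $s\in\mathcal S$. Driver supply is fixed, and drivers choose locations by a logit rule. Travelers who do not request a ride drive themselves, so the origin-destination (OD) demand of passenger-carrying vehicles is fixed.

With matching time, a location can be empty simply because each side expects the other to be absent. Throughout, we consider equilibria that serve **every** location in $\mathcal S$. A smaller service area is handled by taking that area as $\mathcal S$.

### 3.2. Mathematical Modeling

#### 3.2.1. Traffic Modeling

The network is a directed graph with link set $\mathcal A$. Link times $t_a$ are continuous, nonnegative and nondecreasing. Each driver node $r\in\mathcal R$ has supply $Q_r>0$ and can reach every rider location. Put $Q=\sum_rQ_r$. Every passenger OD pair is connected.

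Let $X$ be the set of nonnegative flows on simple paths that send $Q_r$ drivers from each $r$ to $\mathcal S$ and meet the passenger demands. It is a product of simplices. A flow $x\in X$ determines:

- $v_a$: the total flow on link $a$;
- $q_{rs}$: the driver flow from $r$ to $s$;
- $f_s=\sum_r q_{rs}$: the driver supply at $s$;
- $\tau_{rs}$: the shortest travel time from $r$ to $s$.

The flow is a *Wardrop flow* if every used path is a shortest path between its endpoints.

Let $d_s$ be the rider demand at $s$. Drivers wait $t_{D,s}(f_s,d_s)\ge0$ and riders wait $t_{R,s}(f_s,d_s)\ge0$. We require only that these functions be continuous on the diagonal $f_s=d_s>0$. Drivers choose according to

$$
q_{rs}=Q_r\frac{e^{U_{rs}}}{\sum_{s'}e^{U_{rs'}}},\qquad
U_{rs}=\beta_{0,s}-\beta_1\big(\tau_{rs}+t_{D,s}(f_s,d_s)\big)+\beta_2\rho_s, \tag{1}
$$

with $\beta_1,\beta_2>0$. Rider demand satisfies

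$$
\rho_s+\omega\,t_{R,s}(f_s,d_s)=\pi_s(d_s),\qquad 0<d_s<D_s, \tag{2}
$$

where:

- $\omega\ge0$ is the riders' value of time;
- $D_s\in(0,\infty]$ is the largest possible demand, and $\sum_sD_s>Q$, which is necessary for balance;
- $\pi_s$ is the inverse demand. It is continuous, strictly decreasing and integrable near $0$, and it tends to $-\infty$ at $D_s$.

Linear demand is the case $\pi_s(d)=(A_s-d)/b_s$ with $D_s=\infty$. *Logit demand*, with time and price coefficients $\beta_1',\beta_2'>0$, is the case

$$
\pi_s(d)=\frac1{\beta_2'}\Big(\beta_{0,s}'-\ln\frac d{D_s-d}\Big),\qquad \omega=\frac{\beta_1'}{\beta_2'}. \tag{3}
$$

For logit demand we write $\theta=\beta_2/\beta_2'$ and $\bar\beta=(\beta_1+\theta\beta_1')/(1+\theta)$.

#### 3.2.2. Matching Time

Afifah and Guo (2020) use two specifications. In the *queueing model*, unmatched drivers and riders accumulate over a period of length $T$:

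$$
\begin{gathered}
\dot N_D=f-\alpha_0N_D^{\alpha_1}N_R^{\alpha_2},\qquad
\dot N_R=d-\alpha_0N_D^{\alpha_1}N_R^{\alpha_2},\\
t_D=\frac1{fT}\int_0^TN_D\,dt,\qquad t_R=\frac1{dT}\int_0^TN_R\,dt.
\end{gathered}\tag{4}
$$

Here $\alpha_0,\alpha_1,\alpha_2>0$, and we start from empty queues. Put $\alpha=\alpha_1+\alpha_2$ and $\kappa=1-1/\alpha$. The *power law*, which they fit to (4) and use in their computations, is

$$
t_D=a_0f^{a_1}d^{a_2},\qquad t_R=a_0d^{a_1}f^{a_2},\qquad a_0>0,\quad a_1\ge0>a_2. \tag{5}
$$

For (5), put $\kappa=-(a_1+a_2)$. In both specifications, $\kappa>0$ means increasing returns to scale.

#### 3.2.3. TNC Behaviors

A *follower equilibrium* at $\rho$ is a pair $(x,d)$ in which $x\in X$ is a Wardrop flow, $f>0$, and (1) and (2) hold. The TNC solves

$$
\min_{\rho,x,d}\ \sum_{s}|f_s-d_s|\quad\text{subject to $(x,d)$ being a follower equilibrium at }\rho. \tag{6}
$$

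We call $(\rho,x)$ a *balanced equilibrium* if $(x,f)$ is a follower equilibrium at $\rho$. Every balanced equilibrium is globally optimal in (6).

## 4. Solution Approach

### 4.1. Solution Approach: Convex Reformulation

Balance puts both arguments of each waiting time on the diagonal, and the rider equation then determines the price. This removes the asymmetry. For $0<f<D_s$, define

$$
\begin{aligned}
P_s(f)&=\pi_s(f)-\omega\,t_{R,s}(f,f),\\
w_s(f)&=\beta_1t_{D,s}(f,f)+\beta_2\omega\,t_{R,s}(f,f),\\
h_s(f)&=\ln f+w_s(f)-\beta_2\pi_s(f)-\beta_{0,s}.
\end{aligned}\tag{7}
$$

We will need the following notions for functions other than $h$ as well. Let $g_s$ be continuous on $(0,\bar f_s)$, where $\sum_s\bar f_s>Q$. A *$g$-equilibrium* is a Wardrop flow $x\in X$ with $q>0$ and $f<\bar f$ such that, for some numbers $\lambda_r$,

$$
\beta_1\tau_{rs}+\ln\frac{q_{rs}}{f_s}+g_s(f_s)=\lambda_r\qquad\text{for all }r,s. \tag{8}
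$$

Vector inequalities are componentwise. With $G_s$ an antiderivative of $g_s$, put

$$
\Phi_g(x)=\beta_1\sum_a\int_0^{v_a}t_a(y)\,dy+\sum_{r,s}q_{rs}\ln\frac{q_{rs}}{f_s}+\sum_sG_s(f_s),
$$

where entropy terms with $q_{rs}=0$ are zero.

Call $g$ *admissible* if each $g_s$ is integrable near $0$, tends to $-\infty$ at $0$, and tends to $+\infty$ at $\bar f_s$ when $\bar f_s$ is finite. In that case we extend $G_s$ to the endpoints by its limits, and beyond $\bar f_s$ by $+\infty$.

**Lemma 1** (elimination of prices). *The pair $(\rho,x)$ is a balanced equilibrium if and only if $x$ is an $h$-equilibrium and $\rho_s=P_s(f_s)$ for all $s$.*

**Proof.** See Appendix A. □

**Lemma 2** (CDA with locational costs).

*(a) A flow with $q>0$ and $f<\bar f$ is a $g$-equilibrium if and only if it satisfies the first-order conditions for minimizing $\Phi_g$ on $X$.*

*(b) If $g$ is admissible, then $\Phi_g$ has a minimizer on $X$, and every minimizer is a $g$-equilibrium.*

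*(c) If $g$ is admissible and each $g_s$ is strictly increasing, then $\Phi_g$ is convex. Its minimizers are exactly the $g$-equilibria, and they all have the same $q$.*

**Proof.** See Appendix A. □

Thus $\Phi_h$ gives a single-level description of all balanced equilibria. It need not be convex, because $h_s$ may decrease at small flows.

**Definition 1** (critical mass). *The critical mass $c_s$ is the least $c\in[0,D_s)$ such that $h_s$ is strictly increasing on $(c,D_s)$. A balanced equilibrium is* thick *if $f_s\ge c_s$ for all $s$.*

**Assumption 1.** *Each $c_s$ exists, and $w_s$ is bounded near zero whenever $c_s=0$.*

Proposition 1 below verifies this assumption for the models of Afifah and Guo. Note that $c_s$ depends on neither the network nor the driver supply. Replace $h_s$ by

$$
\hat h_s(f)=\begin{cases}h_s(f),&f\ge c_s,\\ h_s(c_s)+\ln(f/c_s),&0<f<c_s,\end{cases}
$$

and consider the program

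$$
\min_{x\in X,\ f\le D}\quad \beta_1\sum_a\int_0^{v_a}t_a(y)\,dy+\sum_{r,s}q_{rs}\ln\frac{q_{rs}}{f_s}+\sum_s\int_0^{f_s}\hat h_s(y)\,dy. \tag{9}
$$

**Theorem 1** (convex reformulation with matching time). *Under Assumption 1, problem (9) is convex and has an optimal solution. All optimal solutions have the same $q^*$ and $f^*$, with $0<f^*<D$. Put $\rho_s^*=P_s(f_s^*)$.*

*(i) If $f^*\ge c$, the thick balanced equilibria are exactly the pairs $(\rho^*,x)$ with $x$ optimal in (9). In particular, $\rho^*$ solves the bi-level problem (6).*

*(ii) If $f_s^*<c_s$ for some $s$, no thick balanced equilibrium exists.*

*(iii) If $c=0$, then $\rho$ solves (6) if and only if $\rho=\rho^*$.*

**Proof.** See Appendix A. □

With zero matching time and linear demand, $c=0$ and the objective of (9) is $\beta_2$ times that of Afifah and Guo's program (13). Part (iii) then recovers their Lemma 2 and Theorem 1. The next result shows that $c=0$ in many cases with positive matching time.

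**Proposition 1** (size of the critical mass). *Assumption 1 holds in each of the following cases.*

*(a) If $w_s$ is nondecreasing, then $c_s=0$. This includes zero matching time and the power law with $\kappa\le0$.*

*(b) Take logit demand and the power law with $\kappa>0$. Then $c_s$ is the unique root in $(0,D_s)$ of*

$$
1+\frac{\theta D_s}{D_s-c}=(1+\theta)\kappa\bar\beta a_0\,c^{-\kappa}.
$$

*Moreover, $h_s$ is strictly decreasing on $(0,c_s]$, and $c_s<(\kappa\bar\beta a_0)^{1/\kappa}$.*

*(c) Take logit demand and the queueing model. Then $w_s$ is bounded, and $c_s=0$ whenever $\kappa\bar\beta T\le4$. If $\kappa>0$, then $c_s\le(\kappa\bar\beta\alpha_0^{-1/\alpha})^{1/\kappa}$ for every $T$.*

**Proof.** See Appendix A. □

Solving (9) is an exact test for a thick equilibrium. Existence can also be established directly from the data.

**Proposition 2** (existence of balancing prices).

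*(a) If every $w_s$ is bounded near zero, a balanced equilibrium exists. This covers the queueing model for all parameter values.*

*(b) Let Assumption 1 hold, and let $\Delta$ bound every $\tau_{rs}$ on $X$. Suppose that $0<f^\circ<D$, $\sum_sf_s^\circ\le Q$, and*

$$
\min_{s'}\hat h_{s'}(f_{s'}^\circ)\ge h_s(c_s)+\beta_1\Delta\quad\text{whenever }c_s>0.
$$

*Then $f^*\ge c$.*

*(c) Take any instance with logit demand and the power law. Multiply all $Q_r$, $D_s$ and passenger demands by $z$, and replace $t_a(v)$ by $t_a(v/z)$. Then $f^*\ge c$ for all sufficiently large $z$.*

**Proof.** See Appendix A. □

### 4.2. Solution Approach: Response to Given Prices

Problem (6) lets the TNC select among follower equilibria. We next show that this selection matters only at small volumes. For the power law, put

$$
c^\circ=\big(\kappa a_0\sqrt{\beta_1\beta_1'}\big)^{1/\kappa}\ \text{ if }\kappa>0,\qquad c^\circ=0\ \text{ otherwise}.
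$$

**Theorem 2** (uniqueness of the followers' response). *Take logit demand and the power law, and fix any $\rho$. All follower equilibria with $\sqrt{f_sd_s}\ge c^\circ$ for every $s$ have the same $q$ and $d$.*

**Proof.** See Appendix A. □

In particular, suppose that $f_s^*\ge\max\{c_s,c^\circ\}$ for all $s$. Then every response to $\rho^*$ in this volume range is balanced.

### 4.3. Sharpness of the Critical Mass

One might hope that another reformulation would reach further below $c$. The following theorem rules this out in the worst case, for every degree of increasing returns.

**Theorem 3** (multiplicity and hardness below the critical mass). *Take logit demand and the power law. Fix rational values of $a_0,a_1,a_2,\beta_1,\beta_2,\beta_1',\beta_2'$ with $\kappa>0$, and fix $\varepsilon\in(0,1)$. The following hold even with one driver node and affine link times.*

*(i) For every $n\ge1$, some instance with $n+1$ rider locations has $2^n$ balanced equilibria with distinct price vectors. Each satisfies $f\ge(1-\varepsilon)c$ and is a local minimizer of $\Phi_h$.*

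*(ii) There is a constant $\eta>0$ for which it is strongly NP-hard to distinguish the following cases.*

- *Yes: some balanced equilibrium satisfies $f\ge(1-\varepsilon)c$ and is a local minimizer of $\Phi_h$.*
- *No: every follower equilibrium, at every price vector, has $\sum_s|f_s-d_s|>\eta$.*

**Proof.** See Appendix B. □

**Remarks:**

1. Part (ii) shows that the optimal value of (6) is NP-hard to approximate within a fixed additive error. Restricting attention to equilibria that are stable, in the sense of locally minimizing the potential, removes neither the multiplicity nor the hardness.

2. Paths need not be enumerated in (9). Its objective depends only on $(v,q)$, and removing a cycle never increases it. One can therefore use the same node-link constraints as in the program without matching time.

## 5. Numerical Examples

We evaluate the thresholds at the parameters of Afifah and Guo (2020). These are evaluations of formulas, and we report no solver experiments.

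### 5.1. Power Law

Their values are $a_0=6.29$, $a_1=2.24$, $a_2=-2.40$, $\beta_1=\beta_1'=1$ and $\beta_2=\beta_2'=0.6$. Hence $\kappa=0.16$ and, on every network,

$$
c_s<c^\circ=1.0064^{6.25}<1.05.
$$

At most one balancing price vector gives every location a flow of 1.05 or more, and (9) finds it whenever it exists. In their three-node example, all starting points led to the flows 33.1 and 16.9, which lie well inside this range. In their Sioux Falls example the average flow per location is 50. There they report 6.4 hours of computation with matching time, against seconds for the convex program without it. Problem (9) has the same network constraints as the latter.

### 5.2. Queueing Model

Their values $\alpha_0=0.1$ and $\alpha_1=\alpha_2=0.6$ give $\kappa=1/6$. If $\bar\beta T\le24$, then $c=0$, so the optimal prices exist, are unique and are given by (9), despite increasing returns. For $\bar\beta=1$ and any $T$, balancing prices exist and $c_s\le10^5/6^6<2.15$.

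## 6. Discussion

The convex reformulation of spatial pricing does not require matching time to be negligible. It requires only that each location carry its critical mass of trips, which can be computed from local data. For the power law this threshold is sharp both for uniqueness and for computation.

The sharpness is a worst-case statement, and a particular network may have a unique, easily found equilibrium below the critical mass. Our results also take the service area as given and use the balancing objective. Choosing which locations to serve and maximizing profit remain directions for further work.

## References

Afifah, F., Guo, Z., 2020. Spatial pricing of ride-sourcing services in a congested transportation network. arXiv:2006.00164. Journal version in *Transportation Research Part C*, 2022. Statements and numbering cited here refer to the preprint.

Ban, X., Dessouky, M., Pang, J.-S., Fan, R., 2019. A general equilibrium model for transportation systems with e-hailing services and flow congestion. *Transportation Research Part B* 129.

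Beckmann, M., McGuire, C.B., Winsten, C.B., 1956. *Studies in the Economics of Transportation*. Yale University Press.

Bimpikis, K., Candogan, O., Saban, D., 2019. Spatial pricing in ride-sharing networks. *Operations Research* 67.

Evans, S.P., 1976. Derivation and analysis of some models for combining trip distribution and assignment. *Transportation Research* 10.

Gao, S., Cheng, H., Yan, C., Jiang, G., 2026. A Markovian traffic equilibrium model for ride-hailing. arXiv:2604.21359.

Harris, B., Wilson, A.G., 1978. Equilibrium values and dynamics of attractiveness terms in production-constrained spatial-interaction models. *Environment and Planning A* 10.

Li, S., Yang, H., Poolla, K., Varaiya, P., 2020. Spatial pricing in ride-sourcing markets under a congestion charge. arXiv:2010.09260.

Oppenheim, N., 1993. Equilibrium trip distribution/assignment with variable destination costs. *Transportation Research Part B* 27.

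Osawa, M., Akamatsu, T., Kogure, Y., 2020. Stochastic stability of agglomeration patterns in an urban retail model. arXiv:2011.06778.

Rafi, M.N.F., Guo, Z., 2026. Multi-agent optimization of non-cooperative multimodal mobility systems. arXiv:2601.03777.

Rijk, F.J.A., Vorst, A.C.F., 1983. On the uniqueness and existence of equilibrium points in an urban retail model. *Environment and Planning A* 15.

Rohlfs, J., 1974. A theory of interdependent demand for a communications service. *Bell Journal of Economics and Management Science* 5.

Sandholm, W.H., 2001. Potential games with continuous player sets. *Journal of Economic Theory* 97.

Tovey, C.A., 1984. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8.

Xu, Z., Chen, Z., Yin, Y., Ye, J., 2021. Equilibrium analysis of urban traffic networks with ride-sourcing services. *Transportation Science* 55.

Yang, H., Leung, C.W.Y., Wong, S.C., Bell, M.G.H., 2010. Equilibria of bilateral taxi–customer searching and meeting on networks. *Transportation Research Part B* 44.

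Yang, H., Wong, S.C., 1998. A network model of urban taxi services. *Transportation Research Part B* 32.

## Appendix A. Proofs

**Proof (Lemma 1).** With $d=f$, condition (2) says that $0<f_s<D_s$ and $\rho_s=P_s(f_s)$. Since $\sum_sq_{rs}=Q_r$, condition (1) holds exactly when $q>0$ and $\ln q_{rs}-U_{rs}$ is independent of $s$. Substituting the price gives

$$
\ln q_{rs}-U_{rs}=\beta_1\tau_{rs}+\ln(q_{rs}/f_s)+h_s(f_s),
$$

so this condition is (8) with $g=h$. □

**Proof (Lemma 2).** (a) Let $t_p$ be the travel time of path $p$. The derivative of $\Phi_g$ with respect to the flow on a passenger path is $\beta_1t_p$. For a driver path from $r$ to $s$ it is

$$
\beta_1t_p+\ln(q_{rs}/f_s)+g_s(f_s).
$$

The first-order conditions say that, in each simplex of $X$, every used path has the least derivative. Since all $q_{rs}$ are positive, this is the Wardrop condition together with (8).

(b) Choose $0<f^\circ<\bar f$ with sum $Q$, and choose $x^\circ\in X$ with $q_{rs}^\circ=Q_rf_s^\circ/Q$. The function $\Phi_g$ is lower semicontinuous on the compact set $X$ and finite at $x^\circ$. It therefore has a minimizer $x$.

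Put $x^z=(1-z)x+zx^\circ$. The function $z\mapsto\Phi_g(x^z)$ is continuous on $[0,1]$. For $z>0$ its derivative is

$$
\beta_1\sum_a(v_a^\circ-v_a)t_a(v_a^z)+\sum_{r,s}(q_{rs}^\circ-q_{rs})\ln\frac{q_{rs}^z}{f_s^z}+\sum_s(f_s^\circ-f_s)g_s(f_s^z).
$$

Let $z\downarrow0$. The first sum is bounded. A term of the second sum is bounded if $q_{rs}>0$. It is nonpositive if $q_{rs}=0$, and it tends to $-\infty$ if $q_{rs}=0<f_s$. A term of the third sum is bounded if $0<f_s<\bar f_s$, and it tends to $-\infty$ otherwise.

So unless $q>0$ and $f<\bar f$, the derivative tends to $-\infty$, which contradicts minimality. Part (a) now applies.

(c) The link integrals are convex. Each term $q_{rs}\ln(q_{rs}/f_s)$ is the perspective of $y\ln y$, and so is jointly convex in $(q_{rs},f_s)$. Each $G_s$ is strictly convex. Hence $\Phi_g$ is convex, and by (a) and (b) its minimizers are exactly the $g$-equilibria.

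Strict convexity of the $G_s$ forces all minimizers to have the same $f$. For fixed $f$ the entropy sum is strictly convex in $q$, so they also have the same $q$. □

**Proof (Theorem 1).** Each $\hat h_s$ is continuous and strictly increasing. It tends to $+\infty$ at $D_s$, because $w_s\ge0$ and $\pi_s\to-\infty$. If $c_s>0$, it equals $\ln f$ plus a constant near zero. If $c_s=0$, then near zero $w_s$ is bounded and $-\pi_s$ is integrable and bounded above. In both cases $\hat h_s$ is integrable near zero and tends to $-\infty$ there.

Thus $\hat h$ is admissible. Lemma 2(c) gives the opening assertions and shows that the optimal solutions of (9) are the $\hat h$-equilibria.

For a flow with $f\ge c$, condition (8) is the same for $h$ and $\hat h$. By Lemma 1, $(\rho,x)$ is therefore a thick balanced equilibrium if and only if $x$ solves (9), $f\ge c$, and $\rho_s=P_s(f_s)$ for all $s$. Every solution of (9) has $f=f^*$, which proves (i) and (ii).

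If $c=0$, part (i) shows that the optimal value of (6) is zero. Its optimal solutions are then the balanced equilibria, and all of them are thick. This proves (iii). □

**Proof (Proposition 1).** (a) By (7), $h_s$ is strictly increasing. A nonnegative nondecreasing function $w_s$ is bounded near zero.

For logit demand and differentiable $w_s$,

$$
fh_s'(f)=1+\frac{\theta D_s}{D_s-f}+fw_s'(f)>1+\theta+fw_s'(f). \tag{A.1}
$$

(b) Here $w_s(f)=(1+\theta)\bar\beta a_0f^{-\kappa}$. Hence $fh_s'(f)$ increases strictly from $-\infty$ to $+\infty$, and its zero is $c_s$. At this zero, (A.1) gives $\kappa\bar\beta a_0c_s^{-\kappa}>1$.

(c) Let $\nu$ solve $\nu'=1-\nu^\alpha$ with $\nu(0)=0$. The solution is unique because the right side is decreasing in $\nu$. It is nondecreasing and concave, and $\nu(t)\le\min\{t,1\}$.

When $d=f$, the two queues in (4) are equal. Substitution shows that both equal $f\xi\nu(t/\xi)$, where $\xi=\alpha_0^{-1/\alpha}f^{-\kappa}$. The common waiting time is

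$$
\bar t(f)=\frac1T\int_0^T\xi\nu(t/\xi)\,dt=\frac{\xi^2}T\int_0^{T/\xi}\nu(y)\,dy\le\frac T2,
$$

and $w_s=(1+\theta)\bar\beta\,\bar t$. Put $E=\xi\nu(T/\xi)\le\min\{T,\xi\}$. Differentiation gives

$$
-f\bar t'(f)=\kappa(2\bar t-E).
$$

On $[0,T]$ we have $Et/T\le\xi\nu(t/\xi)\le\min\{t,E\}$. Integrating yields $E/2\le\bar t\le E-E^2/(2T)$, and therefore

$$
0\le2\bar t-E\le E(1-E/T)\le\min\{T/4,\xi\}.
$$

In particular $fw_s'$ is bounded, so $h_s'>0$ near $D_s$ and $c_s$ exists. By (A.1), $h_s'(f)>0$ whenever $\kappa\bar\beta\min\{T/4,\xi\}\le1$. Both claims about $c_s$ follow. □

**Proof (Proposition 2).** (a) The endpoint argument for $c_s=0$ in the proof of Theorem 1 shows that $h$ is admissible, and it does not use monotonicity of $h_s$. Apply Lemma 2(b) and Lemma 1. In the queueing model, both waiting times on the diagonal are at most $T/2$.

(b) Exponentiate (8) with $g=\hat h$ and sum over $r$. This gives

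$$
\hat h_s(f_s^*)=\ln\sum_re^{\lambda_r-\beta_1\tau_{rs}}.
$$

These values differ across locations by at most $\beta_1\Delta$. Some $s'$ has $f_{s'}^*\ge f_{s'}^\circ$. Thus, whenever $c_s>0$,

$$
\hat h_s(f_s^*)\ge\hat h_{s'}(f_{s'}^\circ)-\beta_1\Delta\ge\hat h_s(c_s),
$$

and so $f_s^*\ge c_s$.

(c) By Proposition 1(a), we may assume $\kappa>0$. In the unscaled instance, choose $0<y<D$ with sum $Q$, and put $f^\circ=zy$. Scaling leaves $\Delta$ unchanged. By Proposition 1(b), $c_s$ stays bounded and minimizes $h_s$. For large $z$ we therefore have $\hat h_s(zy_s)\ge\ln z-O(1)$, while $h_s(c_s)\le h_s(1)$ is bounded above. Part (b) applies. □

**Proof (Theorem 2).** Fix a location and omit its index. Put $a=a_1$ and $b=-a_2$, so that $\kappa=b-a$. The rider equation is

$$
\ln\frac d{D-d}+\beta_1'a_0d^af^{-b}=\beta_0'-\beta_2'\rho.
$$

Its left side has positive derivative in $d$ and ranges over $\mathbb R$. It therefore has a unique solution $d=\varphi(f)$, which is smooth in $f>0$. Write $y=\beta_1't_R$, $z=\beta_1t_D$ and $\Gamma=D/(D-d)>1$. Implicit differentiation gives

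$$
\frac{f\varphi'(f)}{\varphi(f)}=\frac{by}{\Gamma+ay}>0.
$$

Define $g(f)=\ln f+\beta_1t_D(f,\varphi(f))-\beta_2\rho-\beta_0$. As in Lemma 1, the flow of every follower equilibrium is a $g$-equilibrium. Moreover,

$$
(\Gamma+ay)\,fg'(f)=(1+az)(\Gamma+ay)-b^2yz>(1+a\sqrt{yz})^2-b^2yz.
$$

The last expression is nonnegative if $\kappa\sqrt{yz}\le1$. Since

$$
\sqrt{yz}=a_0\sqrt{\beta_1\beta_1'}\,(fd)^{-\kappa/2},
$$

we obtain $g'(f)>0$ whenever $\sqrt{f\varphi(f)}\ge c^\circ$. This condition persists as $f$ increases.

Now take two equilibria as in the theorem, and let $m_s$ be the smaller of their supplies at $s$. Then $g_s$ is strictly increasing on $[m_s,\infty)$. Below $m_s$, replace it by $g_s(m_s)+\ln(f/m_s)$. The modified functions are admissible and strictly increasing on $(0,\infty)$, and both flows still satisfy (8). By Lemma 2(c) they have the same $q$, and hence the same $d_s=\varphi_s(f_s)$. □

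## Appendix B. Proof of Theorem 3

We use the theorem of Tovey (1984): satisfiability is NP-complete when every clause has three distinct variables and every variable occurs in at most four clauses. Take such a formula, with $n\ge1$ variables $i$ and $m$ clauses $j$.

We create one *small* location for each variable and each clause, and one large location $0$. A variable location will admit a low flow and a high flow. Congestion will let a clause location be balanced only if one of its literals is true.

### B.1. Constants

Nothing in this subsection depends on the formula. Set $\beta_{0,s}'=0$ everywhere, and give all small locations the same rational $D_s=D>0$. They share a critical mass $c$ and a price function $P$. Put

$$
\Lambda(f,d)=\ln f+\beta_1t_D(f,d)+\theta\Big(\ln\frac d{D-d}+\beta_1't_R(f,d)\Big),\qquad H(f)=\Lambda(f,f).
$$

Then $h_s=H-\beta_{0,s}$. The function $H$ tends to $+\infty$ at $0$ and at $D$. By Proposition 1(b), it decreases strictly up to $c$ and increases strictly afterwards. Also,

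$$
\beta_2'fP'(f)=\kappa a_0\beta_1'f^{-\kappa}-\frac D{D-f}
$$

is strictly decreasing, so $P$ takes each value at most twice.

Choose a rational $u\in((1-\varepsilon)c,c)$. Let $u^+\in(c,D)$ satisfy $H(u^+)=H(u)$, and put $W=u^+-u$. Choose a rational $\sigma\in(0,W/20]$ so small that

$$
(1-\varepsilon)c<u-2\sigma,\qquad u+\sigma<c<u^+-\sigma,\qquad u^++\sigma<D,
$$

and so that $P\ne P(u^+)$ on $I^-=[u-2\sigma,u-\sigma]$. Then choose $\sigma'\in(0,\sigma]$ so that $I^+=[u^+-\sigma',u^++\sigma']$ satisfies $P(I^+)\cap P(I^-)=\emptyset$.

Define

$$
J(f)=H(f)-H(u)-\beta_1K\max\{u-\sigma-f,0\},
$$

where the positive integer $K$ is large enough that $J(u-2\sigma)<0$. Then $J$ is negative at the left endpoints of $I^-$ and $I^+$, and positive at their right endpoints. It is also negative on $[u+\sigma,u^+-\sigma]$.

Let $\mu>0$ be a lower bound for $|J|$ at these four points and on this interval, and also for the two numbers $H(c\pm\sigma)-H(c)$. Finally, put $V=2(D+1)$, choose a rational $\delta>0$ with $4\delta V\le\min\{\mu/2,\beta_1\}$, and set

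$$
\gamma=\delta W/5\le\mu/2.
$$

### B.2. Network and Travel Times

The only driver node is $o$. A link of time zero joins $o$ to location $0$. Each small location has its own *access road* from $o$, and these roads share only the node $o$.

An access road alternates between *spacers*, of constant time 1, and *coupling links*, of time $2\delta v/\beta_1$. This sequence begins and ends with a spacer. Each occurrence of variable $i$ in clause $j$ contributes a coupling link $e_{ij}$ to road $i$ and a coupling link $e_{ij}'$ to road $j$. On a variable road, the sequence is preceded by two parallel links with times $Kv$ and $K(u-\sigma)$.

For each occurrence, add a destination $k_{ij}$ with passenger demand $V$ from location $0$. All other passenger trips are intrazonal and use no links. Put $L=KD+7$. Add the following constant-time links, called *connectors*, whose times are written above the arrows. An arrow into a coupling link enters its tail, and an arrow out of it leaves its head.

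- For a negated occurrence, set $\chi_{ij}=1$ and create the routes

$$
0\xrightarrow{L}e_{ij}\xrightarrow{2L}k_{ij},\qquad 0\xrightarrow{2L}e_{ij}'\xrightarrow{L}k_{ij}.
$$

- For an unnegated occurrence, set $\chi_{ij}=-1$ and create the routes

$$
0\xrightarrow{L}e_{ij}\xrightarrow{L}e_{ij}'\xrightarrow{L}k_{ij},\qquad 0\xrightarrow{3L+2\delta V/\beta_1}k_{ij}.
$$

Write $\tau_s=\tau_{os}$, so that $\tau_0=0$. Let $n_i\le4$ be the number of occurrences of variable $i$. Sums below run over occurrences.

**Claim 1.** *In every Wardrop flow with $f_s\le D+1$ at all small locations,*

$$
\begin{aligned}
\tau_i&=K\min\{f_i,u-\sigma\}+n_i+1+\frac\delta{\beta_1}\sum_j(V+f_i+\chi_{ij}f_j),\\
\tau_j&=4+\frac\delta{\beta_1}\sum_i(V+f_j+\chi_{ij}f_i).
\end{aligned}
$$

*Proof.* Two Wardrop flows $v,v'$ with the same OD demands satisfy

$$
\sum_a\big(t_a(v_a)-t_a(v_a')\big)(v_a-v_a')\le0.
$$

Every term is nonnegative, so their link times agree. It is therefore enough to exhibit one Wardrop flow with the stated times.

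Send all drivers to small locations along their access roads. On road $i$, send $\min\{f_i,u-\sigma\}$ over the link with time $Kv$ and the rest over its parallel link. For each occurrence, send $(V-f_i+\chi_{ij}f_j)/2\in[0,V]$ passengers on the first displayed route and the rest on the second. The flows on $e_{ij}$ and $e_{ij}'$ are then

$$
\frac{V+f_i+\chi_{ij}f_j}2\qquad\text{and}\qquad\frac{V+f_j+\chi_{ij}f_i}2.
$$

Both are at most $V$, so each coupling link takes time at most $1/2$. The two displayed routes have equal times, at most $3L+1/2$.

Along any route from $0$, the connector times add up to $L$ on reaching a variable road, to $2L$ on reaching a clause road, and to at least $3L$ on reaching a destination. Every route to $k_{ij}$ other than the two displayed ones also contains a spacer. It therefore takes at least $3L+1$.

Finally, each used access road takes less than $KD+7=L$, while a driver path with a connector takes at least $L$. So the flow is a Wardrop flow, and adding its link times gives the formulas. □

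### B.3. Encoding the Formula

Define the value of a literal by $\ell_{ij}=(f_i-u)/W$ if it is unnegated, and by $\ell_{ij}=(u^+-f_i)/W$ if it is negated. In both cases $\chi_{ij}f_i+W\ell_{ij}$ is constant. For small-location flows in $(0,D)^{n+m}$, put

$$
\begin{aligned}
F_i&=J(f_i)+\delta\sum_j(f_i+\chi_{ij}f_j),\\
F_j&=H(f_j)-H(c)+3\delta(f_j-c)+\delta W\Big(\frac12-\sum_i\ell_{ij}\Big).
\end{aligned}
$$

In each expression, the terms containing $\delta$ total at most $4\delta V\le\mu/2$ in absolute value.

By Claim 1, $H(f_s)+\beta_1\tau_s-F_s$ is constant over Wardrop flows with these small-location flows. The constant depends only on $n_i$ for a variable, and only on the number of negated literals for a clause. We can thus choose $\beta_{0,s}$ from a fixed finite set of rationals so that

$$
\big|H(f_s)+\beta_1\tau_s-\beta_{0,s}-F_s\big|\le\gamma/4. \tag{B.1}
$$

Put $M=n+m$, $Q=CM$ and $D_0=2Q$, for an integer $C$ chosen next. Let $\Lambda_0$ be $\Lambda$ with $D$ replaced by $D_0$. Suppose that $f_0$ and $d_0$ are within $M(D+2)$ of $Q$. As $C\to\infty$, the ratios $f_0/Q$ and $d_0/Q$ tend to 1 and both waiting times tend to 0, uniformly in $M$. Hence $\Lambda_0(f_0,d_0)-\ln Q\to0$ uniformly.

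Fix a large $C$, and let $\beta_{0,0}$ approximate $\ln Q$ within $\gamma/8$ using a fixed denominator. Then

$$
|\Lambda_0(f_0,d_0)-\beta_{0,0}|\le\gamma/4\quad\text{whenever }|f_0-Q|,\ |d_0-Q|\le M(D+2). \tag{B.2}
$$

We also take $C$ large enough that $3mV\le D_0$ and $Q-MD>c_0$. The latter is possible because Proposition 1(b) bounds $c_0$ independently of $D_0$.

The instance is now complete. It can be built in polynomial time, and its data have bounded denominators and magnitude $O(M)$.

**Claim 2.** *Given a satisfying assignment, let $B$ be the box with $f_i\in I^+$ for true variables, $f_i\in I^-$ for false variables, and $f_j\in[c,c+\sigma]$ for clauses. On $B$, we have $F_s\le-\gamma$ when $f_s$ is at its lower endpoint, and $F_s\ge\gamma$ when it is at its upper endpoint.*

*Proof.* For variables, and for the upper endpoint of a clause, this follows from the choice of $\mu$ and the bound $\mu/2$ on the terms containing $\delta$. On $B$, every $\ell_{ij}$ is within $1/10$ of the truth value of its literal. Thus $\sum_i\ell_{ij}\ge7/10$ for every clause. At $f_j=c$ this gives $F_j\le-\delta W/5=-\gamma$. □

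**Claim 3.** *If some point of $(0,D)^{n+m}$ has $|F_s|<\gamma$ for all small $s$, then the formula is satisfiable.*

*Proof.* We have $|J(f_i)|<\mu$, so $f_i\notin[u+\sigma,u^+-\sigma]$. Declare $i$ true if $f_i$ lies above this interval, and false if it lies below. Every false literal then has $\ell_{ij}<1/20$.

Suppose clause $j$ is violated. If $|f_j-c|\le\sigma$, then

$$
F_j\ge-3\delta\sigma+\delta W\Big(\frac12-\frac3{20}\Big)\ge\gamma.
$$

If $|f_j-c|>\sigma$, then $F_j\ge\mu-\mu/2\ge\gamma$. Both cases contradict $|F_j|<\gamma$. □

### B.4. Satisfiable Formulas

Take the box $B$ of Claim 2. Let $x$ minimize $\Phi_h$ over the compact set of flows in $X$ whose small-location supplies lie in $B$. For its own OD demands, $x$ minimizes the sum of the link integrals, so it is a Wardrop flow.

Moving drivers from location $0$ to a shortest path to $s$ changes $\Phi_h$ at the rate

$$
h_s(f_s)+\beta_1\tau_s-h_0(f_0).
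$$

Moving them back from a used path changes it at the opposite rate. By (B.1) and (B.2), the displayed rate is within $\gamma/2$ of $F_s$. By Claim 2, if $f_s$ were at either endpoint, moving it into its interval would reduce $\Phi_h$.

The supplies therefore lie in the interior of $B$, and $x$ is a local minimizer of $\Phi_h$ on $X$. By Lemma 2(a) and Lemma 1, it is a balanced equilibrium at the prices $P_s(f_s)$. The choices of $B$ and $C$ give $f_s\ge(1-\varepsilon)c_s$ at every location. This is the Yes case.

For part (i), take $m=0$. Each of the $2^n$ assignments gives such an equilibrium. Their price vectors are distinct because $P(I^-)\cap P(I^+)=\emptyset$.

### B.5. Unsatisfiable Formulas

Consider a follower equilibrium, at any prices, with total imbalance at most $\eta\le1$. We show that the formula is satisfiable if the constant $\eta$ is small enough.

At small locations $f_s<D+1$, so Claim 1 applies. Also, $f_0$ and $d_0$ are within $M(D+2)$ of $Q$, so (B.2) applies. Eliminating the prices from (1) by means of (2) and (3) gives, for every small $s$,

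$$
\Lambda(f_s,d_s)+\beta_1\tau_s-\beta_{0,s}=\Lambda_0(f_0,d_0)-\beta_{0,0}\in[-\gamma/4,\gamma/4]. \tag{B.3}
$$

Since $\tau_s\ge0$, it follows that $\Lambda(f_s,d_s)$ is bounded above by a constant independent of the formula.

Put $y=\min\{f,d\}$. Since $a_1\ge0$, at least one of $t_D(f,d)$ and $t_R(f,d)$ is at least $a_0y^{-\kappa}$. Hence

$$
\Lambda(f,d)\ge\Big[(1+\theta)\ln y+a_0\min\{\beta_1,\theta\beta_1'\}\,y^{-\kappa}\Big]-\theta\ln(D-d).
$$

The bracket is bounded below and tends to $+\infty$ as $y\downarrow0$. The term $-\theta\ln(D-d)$ is bounded below and tends to $+\infty$ as $d\uparrow D$. Thus, at every small location, $d_s$ lies in a compact subinterval of $(0,D)$ that depends on neither the formula nor $\eta$.

By uniform continuity near the diagonal over this subinterval, there is a constant $\eta\in(0,1]$ such that $|f_s-d_s|\le\eta$ implies

$$
0<f_s<D\qquad\text{and}\qquad|\Lambda(f_s,d_s)-H(f_s)|\le\gamma/4.
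$$

Together with (B.1) and (B.3), this gives $|F_s|\le3\gamma/4$ for every small $s$. By Claim 3, the formula is satisfiable. Every unsatisfiable formula therefore yields the No case, which proves part (ii). □
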